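# Sharp Limits of One-Pass Compression for Accuracy Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy certificate for a convex problem rests on a lower bound assembled from affine minorants. We determine how much of this bound is lost, in the worst case, when $N$ minorants in $\mathbb R^d$ are read once and compressed. The intercepts are bounded, and the slopes have norm at most $G$ and lie within $\eta G$ of an unknown $k$-dimensional subspace. For the regularizer $\lambda\|x\|^2/2$ and for a Euclidean ball of radius $R$, we obtain a closed-form loss threshold. As $\eta\to0$, it is asymptotic to $\eta G^2/(\pi\lambda)$ and $\eta GR$, respectively.

Any fixed loss above the threshold is attained by keeping $2^{O(k+1)}$ minorants. For large $k$ and $N$, any fixed loss below it requires $\Omega(d\min\{N,2^{\Omega(d)}\})$ bits from a deterministic method. For small $\eta$, the suitably tuned historical-residual certificate of Gladin (2026) is within a factor $2+o(1)$ of the threshold. If also $d\ge2k$, a deterministic method needs $\Omega(d\min\{N,2^{\Omega(k)}\})$ bits to improve that factor by a fixed amount.

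## 1 Introduction

An optimization method can stop safely once it has a lower bound close to its best objective value. Suppose the objective is $h+\Psi$, where $\Psi$ is known and the convex function $h$ is observed through *cuts*

$$h(x)\ge b_i+\langle a_i,x\rangle,\qquad i=1,\dots,N. \tag{1}$$

Replacing $h$ by a weighted average of the cuts gives a lower bound on the optimum. The best weights give the strongest bound that (1) supports (Nemirovski et al., 2010; Teo et al., 2010).

A full archive of cuts takes $\Theta(Nd)$ numbers. Gladin (2026) instead projects each slope onto a growing subspace. Each record also holds the norm of the residual and the dimension at which it was discarded. The resulting certificate is optimal *for these records*, provided an ambient direction remains unused. This leaves open whether other records of similar size could certify much more.

We therefore ask: *how close to the full-archive bound can any compressed format come?* We find the exact threshold for slopes near an unknown subspace of sufficiently large dimension. It equals the largest error caused by ignoring residuals along a chain of subspaces. For small residuals, deterministic formats with $o(d)$ bits per cut can gain a factor of two over the historical-residual certificate, and no more.

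**Contributions.** The results concern a quadratic regularizer or a Euclidean ball, with bounded cuts read in one pass.

- We prove a sharp inequality between an average of vectors and the average of their projections onto nested subspaces. It gives the threshold in closed form.
- For large $k$ and $N$, we show that passing below the threshold takes $\Omega(d)$ bits per cut deterministically, or $\Omega(1)$ bits per cut with randomization, up to stream lengths exponential in $d$.
- We approach the threshold with a subarchive whose size does not depend on $N$ or $d$.
- For small residuals, we show that the historical-residual certificate loses about twice the threshold at most. For large $k,N$ and $d\ge2k$, a deterministic improvement requires $\Omega(d\min\{N,2^{\Omega(k)}\})$ bits.

**Relation to prior work.** Gladin (2026, Example 1) observed that an old residual can align with a direction discovered later. Our lower bounds use this effect against arbitrary encodings. Theorem 4 of that paper compares lower bounds derived from one fixed record format.

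The closest streaming results concern the minimum enclosing ball. Its squared radius is the optimum of a regularized cut model whose intercepts are determined by the slopes. Agarwal and Sharathkumar (2015) proved a lower bound of $(1+\sqrt2)/2$ on the small-space approximation ratio, and Chan and Pathak (2014) proved an upper bound of $1.22$. Giliberti et al. (2026) obtained the exact ratio $2/\sqrt e$ from an inequality for nested point sets. Those results are multiplicative and have no subspace parameter. Here the intercepts are free, the error is additive, and approximate rank produces two distinct storage transitions. Andoni et al. (2020) and Çekirge et al. (2025) give related space bounds for support vector machines and LP-type problems.

Several of our tools are borrowed. Hiding one direction among many nearly orthogonal ones follows Agarwal and Sharathkumar. Retaining only substantially violated constraints is a standard coreset device (Bădoiu et al., 2002). Enumerating the possible updates of a mistake-bounded procedure follows Ben-David et al. (2009).

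**Notation.** All norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi_S$ projects orthogonally onto $S$. For weights $\alpha$ in the probability simplex $\Delta_n$, we write $a^\alpha=\sum_i\alpha_ia_i$, and similarly for other indexed quantities. The conjugate of $\Psi$ is $\Psi^*$.

## 2 The problem and the loss threshold

Let $\Psi$ be either $\lambda\|x\|^2/2$ or the indicator of $R\mathbb B$. We rescale so that $G=1$ and $\lambda=1$ or $R=1$. Intercepts and losses are then measured in units of $G^2/\lambda$ or $GR$. The conjugate is $\Psi^*(a)=\|a\|^2/2$ in the *quadratic case* and $\Psi^*(a)=\|a\|$ in the *ball case*.

The full-archive bound for a stream $\mathcal A=((a_i,b_i))_{i\le N}$ is

$$V(\mathcal A)=\min_x\Big\{\Psi(x)+\max_i\,(b_i+\langle a_i,x\rangle)\Big\}
=\max_{\alpha\in\Delta_N}\{b^\alpha-\Psi^*(a^\alpha)\}. \tag{2}$$

No larger number is a valid bound, since $h$ may equal the maximum of the cuts.

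**Assumption 1.** The cuts satisfy $|b_i|\le1$ and $\|a_i\|\le1$. There is a subspace $U$ of dimension at most $k$ with $\operatorname{dist}(a_i,U)\le\eta$ for all $i$. The parameters $k$ and $\eta\in(0,1]$ are known, but $U$ is not.

The intercept condition holds, after a common shift, for subgradient cuts of a $1$-Lipschitz function taken in $\mathbb B$. The choice $\eta=1$ imposes no subspace structure.

**Summaries.** A deterministic $M$-bit *summary* has a state in $\{0,1\}^M$. At step $i$, it replaces the state by an arbitrary Borel function of $i$, the old state, and $(a_i,b_i)$. It computes a number $L$ from the final state. The state includes everything retained, such as a basis or messages sent to a certification service.

The summary has *loss at most* $\Lambda$ if

$$V(\mathcal A)-\Lambda\le L\le V(\mathcal A) \tag{3}$$

for every stream satisfying Assumption 1. A randomized summary has free access to a random seed and must satisfy (3) with probability at least $2/3$ on each such stream.

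**An exact inequality for nested subspaces.** An *$\eta$-configuration* consists of finite-dimensional subspaces $S_1\subseteq\dots\subseteq S_n$, vectors $a_1,\dots,a_n\in\mathbb B$, and weights $\alpha\in\Delta_n$ such that

$$p_i=\Pi_{S_i}a_i,\qquad r_i=a_i-p_i,\qquad \|r_i\|\le\eta .$$

Define

$$\omega=\frac{\arccos\eta}{\eta\sqrt{1-\eta^2}},\qquad W=2+\omega+\eta^{-2},\qquad
\Gamma(\eta)=\begin{cases}\dfrac1{4+2\omega}&\text{(quadratic case)},\\[3mm] \dfrac1{\sqrt W}&\text{(ball case)},\end{cases} \tag{4}$$

with $\omega=1$ at $\eta=1$.

**Lemma 1.** *Every $\eta$-configuration satisfies*

$$\sqrt W\,\|p^\alpha\|\le1+\|a^\alpha\|/\eta . \tag{5}$$

*Moreover, the supremum of $\Psi^*(p^\alpha)-\Psi^*(a^\alpha)$ over all $\eta$-configurations is $\Gamma(\eta)$.*

See Appendix A for the proof. At $\eta=1$, the threshold is $1/6$ in the quadratic case and $1/2$ in the ball case. At the other end,

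$$\kappa:=\lim_{\eta\to0}\frac{\Gamma(\eta)}\eta=\begin{cases}1/\pi&\text{(quadratic case)},\\ 1&\text{(ball case)}.\end{cases} \tag{6}$$

**Example 1.** For a unit vector $e$, take $a_1=-\eta e$, $S_1=\{0\}$, $a_2=e$, and $S_2=\mathbb Re$. In the quadratic case, the best weights give $\Psi^*(p^\alpha)-\Psi^*(a^\alpha)=\eta/(4+2\eta)$. This is extremal at $\eta=1$, but is only about $\eta/4$ for small $\eta$. The configurations approaching $\eta/\pi$ use a long chain of subspaces with arcsine weights.

**A lower bound for every format.** Any configuration can be hidden in a stream so that a small summary cannot tell its vectors from their projections.

**Theorem 2.** *For every $\eta\in(0,1]$ and $0<\varepsilon<\Gamma(\eta)$, there are $c>0$ and $k_0$ with the following property. Let $d\ge k\ge k_0$ and $N\ge k_0$, and suppose an $M$-bit summary has loss at most $\Gamma(\eta)-\varepsilon$.*

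1. *If the summary is deterministic, then $M>c\,d\min\{N,e^{cd}\}$.*
2. *If the summary is randomized, then $M>c\min\{N,e^{cd}\}$.*

Appendices B.2 and B.3 contain the proof. The factor $d$ cannot be added in part 2. With high probability, a random projection to $O(\log N)$ dimensions preserves all inner products between slopes to any fixed accuracy (Johnson and Lindenstrauss, 1984). It therefore estimates (2) from $O(N\log N)$ bits, at the risk of an invalid bound.

In the quadratic case, Theorem 2 measures the cost of not knowing $U$. If $U$ were given, we could store $p_i=\Pi_Ua_i$ and use

$$\|p^\alpha\|^2\le\|a^\alpha\|^2\le\|p^\alpha\|^2+\eta^2 .$$

The loss would be at most $\eta^2/2$. When $U$ must be discovered, it is of first order in $\eta$.

## 3 An archive that approaches the threshold

By Lemma 1, it suffices to find a chain of subspaces whose projected cuts support no better bound than the retained cuts do. A suitable chain depends on the final minimizer. We therefore run one thread for each rounded guess of that minimizer's coordinates in the thread's own basis.

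For $0<\delta\le1/2$, set

$$m=\lceil(k+1)/\delta^2\rceil,\qquad \mathcal W=\{w\in(\delta/\sqrt m)\mathbb Z^m:\|w\|\le1\},\qquad \mathcal V=\delta\mathbb Z\cap[-2,3].$$

**Algorithm 1 (Subarchive selection).**

1. Put the first cut in $\mathcal R$. Start a thread with an empty orthonormal basis for each $(w,v)\in\mathcal W\times\mathcal V$.
2. Pass each cut $(a,b)$ to every running thread. A thread with basis $q_1,\dots,q_j$ and span $S$ proceeds as follows.
   - Set $y=\sum_{l\le j}w_lq_l$ and $r=a-\Pi_Sa$.
   - If $\|r\|\le\eta+\delta$ and $b+\langle a,y\rangle\le v+2\delta$, skip the cut.
   - Otherwise add the cut to $\mathcal R$. Halt the thread if $r=0$ or $j=m$; if neither holds, append $r/\|r\|$ to its basis.
3. Return $V(\mathcal R)$.

**Theorem 3.** *Under Assumption 1, for all $N$ and $d$, Algorithm 1 satisfies*

$$V(\mathcal A)-\Gamma(\eta)-5\delta\le V(\mathcal R)\le V(\mathcal A),\qquad
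|\mathcal R|\le\exp\!\big(O((k+1)\delta^{-2}\log(1/\delta))\big).$$

*For $\eta=1$, another deterministic rule attains this accuracy with $O(\delta^{-3})$ cuts.*

See Appendix C.1 for the proof. The output is an ordinary certificate on a subset of the cuts, so it remains valid if Assumption 1 fails.

**Storage in bits.** Round each incoming slope to a $\delta$-net of $\mathbb B$ and each intercept to a $\delta$-net of $[-1,1]$. This changes (2) by at most $2\delta$ and increases $\eta$ by at most $\delta$. Subtracting $2\delta$ from the output restores validity. Each thread is determined by its label and the cuts it retained, and each rounded cut takes $O(d\log(1/\delta))$ bits. Thus every fixed loss above $\Gamma(\eta)$ is attainable with $d\,2^{O(k+1)}$ bits.

## 4 How far the historical-residual certificate can be improved

The discovery rule of Gladin (2026) appends the normalized residual to the basis whenever its norm exceeds $\tau$. Let $S_i$ be the span after step $i$, and write $p_i=\Pi_{S_i}a_i$ and $r_i=a_i-p_i$. The optimized certificate of that paper (its Theorem 3 and Appendix B.1) is

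$$L_{\rm H}=\max_{\alpha\in\Delta_N}\ \min_{r_i'\perp S_i,\ \|r_i'\|\le\|r_i\|}\Big\{b^\alpha-\Psi^*\Big(p^\alpha+\sum_i\alpha_ir_i'\Big)\Big\}. \tag{7}$$

**Theorem 4.** *Under Assumption 1, for $\tau>\eta$, the basis has at most $k/(\tau-\eta)^2$ vectors, and*

$$0\le V(\mathcal A)-L_{\rm H}\le2\kappa\tau+\tau^2/2 .$$

See Appendix C.2 for the proof. As $\eta\to0$ and $\tau/\eta\to1$, this bound is $(2+o(1))\Gamma(\eta)$. The factor two arises because (7) allows for a residual pointing one way when it may point the opposite way. The next theorem shows that this ambiguity is expensive to remove.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $k_0$ with the following property. Let $0<\eta\le c$, $k\ge k_0$, $N\ge k_0$, and $d\ge2k$. Every deterministic $M$-bit summary with loss at most $(2-\varepsilon)\Gamma(\eta)$ satisfies*

$$M>c\,d\min\{N,e^{ck}\}.$$

Appendix B.4 contains the proof. The four theorems together give three storage regimes.

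**Corollary 6.** *Fix $\varepsilon\in(0,1/2)$ and then a sufficiently small $\eta>0$, and write $\Gamma=\Gamma(\eta)$. For sufficiently large $k,N$ and $d\ge2k$, the least number of bits in a deterministic summary with loss at most $\Lambda$ is as follows. Implied constants depend on $\varepsilon$ and $\eta$.*

| Allowed loss | Bits |
|---|---|
| $\Lambda\ge(2+\varepsilon)\Gamma$ | $O(k(d+N))$ |
| $(1+\varepsilon)\Gamma\le\Lambda\le(2-\varepsilon)\Gamma$ | $d\min\{\Theta(N),2^{\Theta(k)}\}$ |
| $\varepsilon\Gamma\le\Lambda\le(1-\varepsilon)\Gamma$ | $d\min\{\Theta(N),2^{\Theta(d)}\}$ |

The derivation is in Appendix C.3.

## 5 Discussion

A first-order correction for old residuals is unavoidable in any substantially compressed deterministic certificate. For small $\eta$, $k\ll N\le e^{ck}$, and $k\ll d$, the historical-residual certificate has the best leading constant among deterministic summaries of its size. On longer streams, a subarchive exponential in $k$ halves the loss.

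The experiments of Gladin (2026) use discovery thresholds of order $\sqrt{\lambda\varepsilon}$ for target accuracy $\varepsilon$. By Theorem 2, a deterministic worst-case guarantee with $o(d)$ bits per cut needs slopes within $O(\lambda\varepsilon/G)$ of the subspace. An explanation of the larger thresholds must therefore use further properties of the trajectories.

Our lower bounds concern a monitor that sees only the cuts and sees each one once. They do not apply to a method that chooses or repeats queries. We have not determined the threshold for small fixed $k$, and the factor-two transition is located only to leading order in $\eta$. Algorithm 1 establishes attainability and is not intended as a practical method.

## Appendix A. Proof of Lemma 1 and sharpness examples

**Step 1: define two profiles.** Put $\beta=\sqrt{1-\eta^2}$. Define functions on $(0,1)$ by

$$f(s)=\frac{\sqrt{2s}}\beta,\quad g(s)=\frac{\sqrt{2(1-s)}}\eta\quad(s<\beta^2),\qquad f(s)=g(s)=1\quad(s\ge\beta^2).$$

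Let $A(t)=(\int_0^tf^2)^{1/2}$ and $B(t)=(\int_t^1g^2)^{1/2}$. Integration gives

$$(A(t),B(t))=\begin{cases}\big(t/\beta,\ (1-t)/\eta\big),&t<\beta^2,\\ \big(\sqrt t,\ \sqrt{1-t}\big),&t\ge\beta^2.\end{cases}$$

If $u,v\ge0$, $u^2+v^2\le1$, and $v\le\eta$, then

$$uA(t)+vB(t)\le1\qquad(0\le t\le1). \tag{8}$$

For $t\ge\beta^2$, this is Cauchy–Schwarz. On $[0,\beta^2]$, the left side is affine in $t$ and equals $v/\eta\le1$ at zero.

In $L^2(0,1)$, we have $\|f\|=1$ and $\|g\|=1/\eta$. For $\eta<1$, the substitution $s=\sin^2\phi$ gives

$$4\int_0^{\beta^2}\sqrt{s(1-s)}\,ds=\arccos\eta-\beta\eta(\eta^2-\beta^2).$$

Hence $2\langle f,g\rangle=\omega-(\eta^2-\beta^2)+2\eta^2=\omega+1$. This also holds for $\eta=1$, where $f=g=1$. Therefore $\|f+g\|^2=W$.

**Step 2: split a test vector along the chain.** We may assume $p^\alpha\ne0$. Set $y=\sqrt W\,p^\alpha/\|p^\alpha\|\in S_n$ and $S_0=\{0\}$. Choose $0=t_0\le\dots\le t_n=1$ with

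$$\int_0^{t_i}(f+g)^2=\|\Pi_{S_i}y\|^2 .$$

The increments $y_j=(\Pi_{S_j}-\Pi_{S_{j-1}})y$ are orthogonal. With $I_j=(t_{j-1},t_j)$, they satisfy $\|y_j\|\le\|f\|_{L^2(I_j)}+\|g\|_{L^2(I_j)}$. We can therefore write $y_j=z_j+x_j$, where both terms are multiples of $y_j$ and

$$\|z_j\|\le\|f\|_{L^2(I_j)},\qquad\|x_j\|\le\|g\|_{L^2(I_j)}.$$

Let $x=\sum_jx_j$, so that $\|x\|\le1/\eta$. In the identity

$$\Pi_{S_i}y-x=\sum_{j\le i}z_j-\sum_{j>i}x_j,$$

the first sum lies in $S_i$ and has norm at most $A(t_i)$. The second is orthogonal to $S_i$ and has norm at most $B(t_i)$. By (8),

$$\langle p_i,y\rangle-\langle a_i,x\rangle=\langle a_i,\Pi_{S_i}y-x\rangle\le\|p_i\|A(t_i)+\|r_i\|B(t_i)\le1 .$$

Averaging with the weights $\alpha$ proves (5).

Since $\eta\sqrt W\ge1$, inequality (5) gives $\|p^\alpha\|-\|a^\alpha\|\le W^{-1/2}$. By Cauchy–Schwarz, it also gives

$$W\|p^\alpha\|^2\le(1+\|a^\alpha\|/\eta)^2\le W\Big(\frac1{2+\omega}+\|a^\alpha\|^2\Big).$$

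Thus $\Psi^*(p^\alpha)-\Psi^*(a^\alpha)\le\Gamma(\eta)$ in both cases.

**Step 3: attain equality on a continuous chain.** In $L^2(0,1)$, let $P_t$ be multiplication by $\mathbf 1_{(0,t)}$. Define

$$a_0=-\eta^2g,\qquad a_t=\frac{\beta^2}t\,P_tf-\frac{\eta^2}{1-t}\,(I-P_t)g\quad(0<t<\beta^2),\qquad a_1=f .$$

Put $p_t=P_ta_t$ and $r_t=a_t-p_t$. The pairs $(\|p_t\|,\|r_t\|)$ are $(0,\eta)$, $(\beta,\eta)$, and $(1,0)$, respectively, so the norm constraints hold.

For $\eta<1$, let $\mu$ have density $1/(2\beta\eta\sqrt{t(1-t)})$ on $(0,\beta^2)$ and an atom of mass $2$ at $t=1$. Its total mass is $\omega+2$. For $0<s<\beta^2$,

$$\int_s^{\beta^2}\frac{\beta^2}t\,d\mu(t)=\frac\beta\eta\sqrt{\frac{1-s}s}-1=\frac{g(s)}{f(s)}-1,\qquad
\int_0^s\frac{\eta^2}{1-t}\,d\mu(t)=\frac\eta\beta\sqrt{\frac s{1-s}}=\frac{f(s)}{g(s)}.$$

At $s=\beta^2$, these integrals equal $0$ and $1$, and beyond that point $f=g$. Including the atom, we obtain

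$$\int p_t\,d\mu=f+g,\qquad\int r_t\,d\mu=-f,\qquad\int a_t\,d\mu=g .$$

For $\eta=1$, the same identities hold when $\mu$ has mass $1$ at zero and mass $2$ at one.

Normalize $\mu$ to a probability measure. The means $\bar p$ and $\bar a$ then satisfy

$$\|\bar p\|^2-\|\bar a\|^2=\frac{W-\eta^{-2}}{(2+\omega)^2}=\frac1{2+\omega},$$

which is equality in the quadratic case. For the ball case, add mass $\eta^{-2}$ at zero before normalizing. The total mass becomes $W$, and we get $\bar a=0$ and $\|\bar p\|=W^{-1/2}$.

**Step 4: discretize.** The empirical means of $p_t$ and $a_t$ over $n$ independent samples have mean squared errors at most $1/n$. Hence some $t_1\le\dots\le t_n$, with equal weights, approximate both means as closely as desired. Set

$$S_i=\operatorname{span}\{p_{t_1},\dots,p_{t_i}\}.$$

This space contains $p_{t_i}$ and lies in the range of $P_{t_i}$, so $\Pi_{S_i}a_{t_i}=p_{t_i}$. We have obtained finite configurations approaching $\Gamma(\eta)$. ∎

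## Appendix B. Proofs of the storage lower bounds

The function $\Psi^*$ is $1$-Lipschitz on $\mathbb B$. For nonzero $a\in\mathbb B$, let $x(a)$ minimize $\Psi(x)+\langle a,x\rangle$. It equals $-a$ or $-a/\|a\|$. In both cases,

$$\|x(a)\|\le1,\qquad x(a)=-ta\ \text{ for some }t\ge1,\qquad-\langle a,x(a)\rangle=\Psi(x(a))+\Psi^*(a). \tag{9}$$

We pad streams to length $N$ with copies of the cut $(0,-1)$. This affects none of the estimates below.

### B.1 Three streams with the same state

We use Lévy's inequality (Milman and Schechtman, 1986, Chapter 2). A $1$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^D$ differs from its median by at least $t$ with probability at most $2e^{-(D-2)t^2/2}$.

Fix a chain $S_1\subseteq\dots\subseteq S_n$ in $\mathbb R^\ell$, unit vectors $e_i\perp S_i$ in $\mathbb R^\ell$, and a vector $y\in\mathbb R^\ell$ with $\|y\|\le1$. Let $H\subseteq\mathbb R^d$ be a subspace of dimension at least $d/2$. For a linear isometry $T:\mathbb R^\ell\to H$, let $\Sigma_i$ be the unit sphere of $H\cap(TS_i)^\perp$.

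Consider streams made of $n$ batches of $K$ cuts. Batch $i$ is determined by the restriction $T|_{S_i}$ and a parameter $\xi=(\xi_1,\dots,\xi_K)\in\Sigma_i^K$. It depends continuously on $\xi$.

**Lemma 7.** *For all $n,\ell$ and $\delta\in(0,1)$, there are $c_1>0$ and $d_1$ with the following property. Suppose $d\ge d_1$, $K\le e^{c_1d}$, and $M\le c_1Kd$. For every deterministic $M$-bit summary, there are an isometry $T$, indices $J_1,\dots,J_n$, and parameters $\xi^{i,+},\xi^{i,-},\xi^{i,0}\in\Sigma_i^K$ such that the three resulting streams end in the same state and*

$$\|\xi^{i,\pm}_{J_i}\mp Te_i\|\le\delta,\qquad|\langle\xi^{i,0}_j,Ty\rangle|\le\delta\qquad(i\le n,\ j\le K). \tag{10}$$

*Proof.* Put $\theta=2e^{-\delta^2d/32}$. For large $d$, each $\Sigma_i$ is the sphere of a space of dimension at least $d/4+2$. A $1$-Lipschitz function on it thus deviates from its median by at least $\delta/2$ with probability at most $\theta$. Choose $c_1$ and $d_1$ so that also

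$$2^{-(M+1)/K}>\theta,\qquad n(K+2)\theta<1/6. \tag{11}$$

Give $T$ the uniform distribution on isometries. Conditionally on $T|_{S_i}$, the image of any unit vector orthogonal to $S_i$ is uniform on $\Sigma_i$.

We fix the restrictions of $T$ one at a time. After step $i$, we will have fixed $T|_{S_i}$, a state $s_i$, and a Borel set of bad isometries with conditional probability at most $i(K+2)\theta$. Initially, $s_0$ is the starting state and no isometry is bad.

At step $i$, averaging lets us fix $T|_{S_i}$ without increasing the conditional probability of the bad set. Run batch $i$ from state $s_{i-1}$. At most $2^M$ states can result. Some state $s_i$ therefore results from every parameter in a compact set $C_i\subseteq\Sigma_i^K$ of product measure at least $2^{-M-1}$.

The set $C_i$ lies in the product of its coordinate projections. One of them, say $Z_i$ with index $J_i$, has measure at least $2^{-(M+1)/K}>\theta$. The function $\operatorname{dist}(\cdot,Z_i)$ vanishes on $Z_i$, so its median is below $\delta/2$. It consequently exceeds $\delta$ with probability at most $\theta$.

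Pick any $\xi^{i,0}\in C_i$. Add $T$ to the bad set if $Te_i$ or $-Te_i$ is farther than $\delta$ from $Z_i$, or if $|\langle\xi_j^{i,0},Ty\rangle|>\delta$ for some $j$. The last inner product equals $\langle\xi_j^{i,0},T(y-\Pi_{S_i}y)\rangle$, a $1$-Lipschitz linear function of a uniform point on $\Sigma_i$. Thus each of these $K+2$ events has conditional probability at most $\theta$.

After step $n$, some extension $T$ is not bad. For this $T$, each $C_i$ contains parameters satisfying (10). All three streams pass through the states $s_1,\dots,s_n$. ∎

### B.2 Proof of Theorem 2 for deterministic summaries

Set $\delta=\varepsilon/4$. By Lemma 1, some $\eta$-configuration in a space $\mathbb R^\ell$ satisfies

$$\Psi^*(p^\alpha)-\Psi^*(a^\alpha)\ge\Gamma(\eta)-\delta>0 .$$

In particular, $p^\alpha\ne0$. Write $r_i=\rho_ie_i$ with $0\le\rho_i\le\eta$ and unit $e_i\perp S_i$, adding a dimension if necessary. Set $y=x(p^\alpha)$ and $b_i=-\langle p_i,y\rangle$. By (9), $b^\alpha=\Psi(y)+\Psi^*(p^\alpha)$.

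Take $H=\mathbb R^d$, and let batch $i$ consist of the cuts

$$(Tp_i+\rho_i\xi_j,\ b_i),\qquad j=1,\dots,K. \tag{12}$$

Their slopes have norm $\|a_i\|$ and lie within $\eta$ of $T\mathbb R^\ell$. Assumption 1 therefore holds when $k\ge\ell$.

Put $N'=\min\{N,e^{cd}\}$ and $K=\lfloor N'/(2n)\rfloor$. Take $c\le c_1/(4n)$, and then take $k_0\ge\max\{\ell,d_1\}$ large enough that $N'\ge2n$. Then $K\ge N'/(4n)$, so Lemma 7 applies whenever $M\le cdN'$.

Call the three streams $\mathcal A^+,\mathcal A^-,\mathcal A^0$. Every cut of $\mathcal A^0$ has value at most $\delta$ at $Ty$. Hence

$$V(\mathcal A^0)\le\Psi(y)+\delta. \tag{13}$$

In $\mathcal A^+$, put weight $\alpha_i$ on cut $J_i$ of batch $i$. The aggregate slope is within $\delta$ of $Ta^\alpha$, so

$$V(\mathcal A^+)\ge b^\alpha-\Psi^*(a^\alpha)-\delta\ge\Psi(y)+\Gamma(\eta)-2\delta. \tag{14}$$

The summary returns the same number on both streams, and that number is at most $V(\mathcal A^0)$. Its loss on $\mathcal A^+$ is therefore at least $\Gamma(\eta)-3\delta>\Gamma(\eta)-\varepsilon$. ∎

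### B.3 Proof of Theorem 2 for randomized summaries

Keep the batches (12) and the parameters above, and suppose $M\le cN'$. For $0\le l\le n$, define a distribution $\mathcal D_l$ on streams. Draw $T$ uniformly, and then draw all entries of all batch parameters independently and uniformly from their spheres. In each batch $i>l$, replace one uniformly chosen entry by $Te_i$.

Under $\mathcal D_0$, the lower bound (14) always holds. Under $\mathcal D_n$, the upper bound (13) fails with probability at most $nK\theta<1/6$, by Lévy's inequality and (11). Suppose the loss is at most $\Gamma(\eta)-4\delta$. The event $L>\Psi(y)+\delta$ then has probability at least $2/3$ under $\mathcal D_0$ and at most $1/2$ under $\mathcal D_n$. The two output distributions are at total variation distance at least $1/6$.

We now compare $\mathcal D_{l-1}$ with $\mathcal D_l$. Condition on the seed, on $T|_{S_l}$, and on the first $l-1$ batches. These data have the same law under both distributions. They reveal nothing more about $T$ than $T|_{S_l}$, because those batches contain no replaced entries.

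Under either distribution, the parameter $\xi$ of batch $l$ then has independent uniform entries. Let $s=s(\xi)$ be the state after this batch. Under $\mathcal D_l$, the vector $Te_l$ is uniform and independent of $s$. Under $\mathcal D_{l-1}$, it equals $\xi_J$ for a uniform index $J$ independent of $\xi$. By convexity, the relative entropy of the second law of $(s,Te_l)$ with respect to the first is at most

$$\frac1K\sum_{j=1}^KI(s;\xi_j)\le\frac{I(s;\xi)}K\le\frac{M\ln2}K .$$

Here $I$ denotes mutual information, and the first inequality uses independence of the $\xi_j$. By Pinsker's inequality, the two laws are within $\sqrt{M/K}$ in total variation.

Given $(s,Te_l)$, the isometry is a uniform extension of its restriction to $S_l+\mathbb Re_l$ under both distributions. The later batches are generated from it by the same rule. The output laws are therefore also within $\sqrt{M/K}$.

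Summing over $l$ gives $1/6\le n\sqrt{M/K}\le n\sqrt{4nc}$, which is false for sufficiently small $c$. ∎

### B.4 Proof of Theorem 5

We compare $\mathcal A^+$ with $\mathcal A^-$. Lemma 7 controls only one cut per batch in these streams, so the other cuts must be made inactive. For this purpose, we give each cut a label inside the subspace and select the labels with a final cut.

**Step 1: choose a first-order configuration.** Put $\delta=\varepsilon\kappa/8$. By (6) and Lemma 1, there are $\eta_0>0$ and an $\eta_0$-configuration in some $\mathbb R^\ell$, with all $\alpha_i>0$, such that

$$\Psi^*(p^\alpha)-\Psi^*(a^\alpha)>(\kappa-\delta)\eta_0 .$$

Write its residuals as $\eta_0\rho_ie_i$, with $0\le\rho_i\le1$ and unit $e_i\perp S_i$, again adding a dimension if necessary. Set $\bar e=\sum_i\alpha_i\rho_ie_i$. Since $p^\alpha\ne0$, the function $\Psi^*$ is smooth near $p^\alpha$. Convexity gives

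$$-\langle\nabla\Psi^*(p^\alpha),\bar e\rangle>\kappa-\delta. \tag{15}$$

This configuration depends only on $\varepsilon$.

**Step 2: attach labels.** Put $N'=\min\{N,e^{ck}\}$ and $K=\lfloor N'/(2n)\rfloor$. Fix a subspace $E$ of dimension $k-\ell$, and let $H=E^\perp$. Then $\dim H\ge d/2$.

Choose $n$ orthogonal blocks in $E$, each of dimension $D=\lfloor(k-\ell)/n\rfloor$. In block $i$, choose unit vectors $u_{i1},\dots,u_{iK}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, normalized random sign vectors fail this requirement with probability at most $K^2e^{-D/8}$. Such vectors therefore exist for small $c$ and large $k_0$.

Let $\sigma\in(0,1/2)$ be a constant to be fixed in Step 4, and assume

$$\eta\le\sigma^2\min_i\alpha_i/8. \tag{16}$$

Cut $j$ of batch $i$ has slope

$$(1-2\sigma)Tp_i+\sigma u_{ij}+\eta\rho_i\xi_j .$$

For selected indices $J_1,\dots,J_n$, the final cut has slope $-z$, where $z=\sum_i\alpha_iu_{iJ_i}$. All slopes lie in $\mathbb B$ and within $\eta$ of the $k$-dimensional space $E+T\mathbb R^\ell$.

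To define the intercepts, consider the ideal slopes

$$a_i^\pm=(1-2\sigma)Tp_i+\sigma u_{iJ_i}\pm\eta\rho_iTe_i .$$

Give them weights $\alpha_i/(1+2\sigma)$, and give the final cut weight $2\sigma/(1+2\sigma)$. The aggregate slopes are

$$\bar a^\pm=\frac{(1-2\sigma)Tp^\alpha-\sigma z\pm\eta T\bar e}{1+2\sigma}\ne0 .$$

Let $\hat x=x(\bar a^-)$. Give every cut of batch $i$ the intercept $-\langle a_i^-,\hat x\rangle$, and give the final cut the intercept $\langle z,\hat x\rangle$. These numbers lie in $[-1,1]$. They depend on neither $T$ nor the indices $J_i$, because $T$ is an isometry into $H$ and the $u_{iJ_i}$ are orthonormal in $E$. Thus the batches are defined before $T$ and the indices are selected.

Suppose $M\le cdN'$. As in Appendix B.2, Lemma 7 applies for small $c$ and large $k_0$; we use it with $y=0$. Append the same final cut to $\mathcal A^+$ and $\mathcal A^-$. The summary returns the same number on both.

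**Step 3: compare the two optima.** Evaluate the cuts of $\mathcal A^-$ at $\hat x$. The final cut has value zero, and each selected cut has value at most $\delta\eta$. By (9), the component of $\hat x$ in $E$ is $t\sigma z/(1+2\sigma)$ with $t\ge1$. Cut $j\ne J_i$ of batch $i$ therefore has value at most

$$\sigma\langle u_{ij}-u_{iJ_i},\hat x\rangle+2\eta\le-\sigma^2\alpha_i/4+2\eta\le0,$$

by (16). Hence $V(\mathcal A^-)\le\Psi(\hat x)+\delta\eta$.

In $\mathcal A^+$, put the weights from Step 2 on the selected cuts and the final cut. The aggregate intercept is $-\langle\bar a^-,\hat x\rangle=\Psi(\hat x)+\Psi^*(\bar a^-)$. The aggregate slope is within $\delta\eta$ of $\bar a^+$. The loss is consequently at least

$$V(\mathcal A^+)-V(\mathcal A^-)\ge\Psi^*(\bar a^-)-\Psi^*(\bar a^+)-2\delta\eta. \tag{17}$$

**Step 4: fix the constants.** The right side of (17) does not depend on $d,k,T$, or the indices. By the mean value theorem,

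$$\frac{\Psi^*(\bar a^-)-\Psi^*(\bar a^+)}\eta\longrightarrow-2\langle\nabla\Psi^*(p^\alpha),\bar e\rangle\qquad\text{as }(\sigma,\eta)\to(0,0).$$

By (15), we can fix $\sigma$ so that this ratio exceeds $2(\kappa-\delta)$ for all sufficiently small $\eta$. For these $\eta$, the loss exceeds $(2\kappa-4\delta)\eta=(2-\varepsilon/2)\kappa\eta$. By (6), this is greater than $(2-\varepsilon)\Gamma(\eta)$ once $\eta$ is small. Choose $c$ small enough for all these requirements, including (16), and then choose $k_0$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 3

Since $\mathcal R\subseteq\mathcal A$, we have $V(\mathcal R)\le V(\mathcal A)$. Let $x_*$ minimize the model (2) for the final archive $\mathcal R$. Then $\|x_*\|\le1$; in the quadratic case, $-x_*$ is a convex combination of slopes. Put

$$v_*=\max_{(a,b)\in\mathcal R}(b+\langle a,x_*\rangle)\in[-2,2],$$

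so that $V(\mathcal R)=v_*+\Psi(x_*)$. Choose $v\in\mathcal V$ with $v_*\le v\le v_*+\delta$.

**One thread tracks the minimizer.** At level $v$, the run up to and including the creation of $q_j$ depends only on $w_1,\dots,w_{j-1}$. We may therefore define $w_j$ successively by rounding $\langle q_j,x_*\rangle$ toward zero to a multiple of $\delta/\sqrt m$. Set unused coordinates to zero. By Bessel's inequality, $w\in\mathcal W$. Throughout the run of the thread $(w,v)$,

$$\|y-\Pi_Sx_*\|\le\delta. \tag{18}$$

**This thread never halts.** Suppose it retains $(a,b)$. If $\|r\|>\eta+\delta$, then $q=r/\|r\|$ satisfies

$$\|r\|=\langle q,a\rangle\le\|\Pi_Uq\|+\eta, \tag{19}$$

so $\|\Pi_Uq\|>\delta$. Otherwise $b+\langle a,y\rangle>v+2\delta$. The cut belongs to $\mathcal R$, so $b+\langle a,x_*\rangle\le v$. With (18), this gives

$$-\langle r,x_*\rangle=\langle a,\Pi_Sx_*-x_*\rangle>\delta .$$

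Thus $r\ne0$, and $|\langle q,x_*\rangle|>\delta$ because $\|r\|\le1$.

In both cases, $\|\Pi_Uq\|^2+\langle q,x_*\rangle^2>\delta^2$. The sum of this quantity over an orthonormal family is at most $k+1$. The basis therefore never reaches size $m$, and the thread never halts.

**Its projected cuts are controlled.** Let $S_i$ be its span after cut $i$, and let $p_i=\Pi_{S_i}a_i$. If it retains the cut, then $p_i=a_i$ and $b_i+\langle p_i,x_*\rangle\le v_*$. If it skips the cut, then $\|a_i-p_i\|\le\eta+\delta$ and, by (18),

$$b_i+\langle p_i,x_*\rangle\le v+3\delta\le v_*+4\delta .$$

For every $\alpha\in\Delta_N$, it follows that

$$b^\alpha-\Psi^*(p^\alpha)\le b^\alpha+\langle p^\alpha,x_*\rangle+\Psi(x_*)\le V(\mathcal R)+4\delta .$$

Shortening each residual by at most $\delta$ produces an $\eta$-configuration and moves $a^\alpha$ by at most $\delta$. Lemma 1 thus gives $\Psi^*(p^\alpha)-\Psi^*(a^\alpha)\le\Gamma(\eta)+\delta$. Adding the two estimates and maximizing over $\alpha$ proves the accuracy claim.

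Disjoint cubes of side $\delta/\sqrt m$ centered at the points of $\mathcal W$ lie in the ball of radius $2$. Comparing volumes gives $|\mathcal W|\le(9/\delta)^m$. Each thread retains at most $m+1$ cuts, which proves the size bound.

**The case $\eta=1$.** Run one thread per level $v\in\mathcal V$. It maintains the point $y$ of least norm in $\mathbb B$ at which all its retained cuts are at most $v$. It retains a new cut whose value at $y$ exceeds $v+\delta$, and it halts if no feasible point remains.

A retention that does not halt the thread moves $y$ to a point $y'$ with $\|y'-y\|>\delta$. Since $y'$ was feasible before, $\langle y,y'-y\rangle\ge0$, so $\|y'\|^2>\|y\|^2+\delta^2$. The threads together therefore retain $O(\delta^{-3})$ cuts. Let $\mathcal R$ consist of these cuts and the first cut.

Define $x_*,v_*,v$ as before. The point $x_*$ is always feasible for thread $v$. Each of its points $y$ thus satisfies $\langle y,x_*-y\rangle\ge0$, or equivalently $\|y-x_*/2\|\le\|x_*\|/2$. Every cut has value at most $v+\delta$ at one such point. Evaluating the full model at $x_*/2$ gives

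$$V(\mathcal A)-V(\mathcal R)\le2\delta+\|x_*\|/2+\Psi(x_*/2)-\Psi(x_*).$$

In the ball case, the right side is at most $2\delta+1/2$. In the quadratic case, it is at most $2\delta+\max_s(s/2-3s^2/8)=2\delta+1/6$. ∎

### C.2 Proof of Theorem 4

By (19), every appended direction $q$ satisfies $\|\Pi_Uq\|>\tau-\eta$. These squared norms sum to at most $k$, which bounds the basis size.

The true residuals are admissible in (7), so $L_{\rm H}\le V(\mathcal A)$. Take $\alpha$ optimal in (2), and let $r'$ be the aggregate residual attaining the minimum in (7) for these weights. Then $\|r'\|\le\tau$, $\|r^\alpha\|\le\tau$, and

$$V(\mathcal A)-L_{\rm H}\le\Psi^*(p^\alpha+r')-\Psi^*(p^\alpha+r^\alpha).$$

In the ball case, this is at most $2\tau$. In the quadratic case, it is at most $\langle p^\alpha,r'-r^\alpha\rangle+\tau^2/2$.

It remains to show that $|\langle p^\alpha,w^\alpha\rangle|\le1/\pi$ whenever $w_i\perp S_i$ and $\|w_i\|\le1$. For $0<t<1$, the vectors $\sqrt{1-t^2}\,p_i\mp tw_i$ form a $t$-configuration. Lemma 1 gives

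$$\pm t\sqrt{1-t^2}\,\langle p^\alpha,w^\alpha\rangle-t^2\|w^\alpha\|^2/2\le\Gamma(t).$$

Divide by $t$, let $t\to0$, and use (6). ∎

### C.3 Proof of Corollary 6

The lower bounds are Theorems 2 and 5.

For the first row, round the cuts to $\delta$-nets as in Section 3, and use the threshold $\tau=\eta+2\delta$. By Theorem 4, the basis is determined by at most $k/\delta^2$ rounded slopes. Round the coordinate vector and the residual norm in each record to accuracy $\delta$. This changes (7) by $O(\delta)$, which we subtract from the output. The loss is then at most $2\kappa\eta+\eta^2/2+O(\delta)$. By (6), this is at most $(2+\varepsilon)\Gamma$ if $\eta$ is small and $\delta$ is a small multiple of $\varepsilon\eta$. The basis takes $O(kd)$ bits, and each record takes $O(k)$ bits.

Storing every rounded cut achieves any fixed positive loss with $O(Nd)$ bits. Storing only the distinct rounded cuts takes $2^{O(d)}$ bits. Together with Theorem 3, these bounds give the remaining two rows. ∎
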